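# Decision Trees for Rectangles with a Common Point: A Tight Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A point probe reports whether a given point lies in an unknown model, which is one of k known models. Arkin, Meijer, Mitchell, Rappaport and Skiena asked whether a minimum height decision tree of such probes can be constructed in polynomial time for (1) rectangles that have a common point and may share boundaries, and (2) arbitrary intervals on a line. We show that the answer to the first question is no unless FPT = W[1], even for axis-parallel rectangles with the same lower left corner. Under the Exponential Time Hypothesis (ETH) there is no $k^{o(\log k)}$-time algorithm, while exhaustive search takes time $k^{O(\log k)}$. We also show, unconditionally, that axis-parallel rectangles with a common point can encode any decision tree problem of logarithmic height. The answer to the second question is yes: we give an $O(k^5)$-time algorithm.

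## 1. Introduction

Suppose that an image shows exactly one member of a library $S$ of $k$ geometric models, each in a known position. A *probe* at a point *hits* the models that contain the point and *misses* the others. An adaptive strategy for identifying the model is a binary *decision tree*, and its height is the number of probes needed in the worst case.

Arkin et al. [2] proved that polygons with a common interior point always have a tree of height $\lceil \lg k\rceil$, provided that they are *non-degenerate*, meaning that no two edges overlap. When edges may overlap, minimizing the height is NP-complete, even for convex polygons with a common point. That reduction gives each abstract test its own vertex, so the polygons have many sides. At the other extreme, they solved the problem for intervals with a common point in time $O(k^5)$. Their first two open problems ask whether polynomial time is also possible for rectangles with a common point, and for intervals without one.

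In this paper we answer both questions, the first under standard complexity assumptions. Throughout, models are closed and distinct, and rectangles are axis-parallel.

**Main results.**

- Deciding whether $k$ rectangles with a common lower left corner have a tree of height $\lg k$ cannot be done in polynomial time unless FPT = W[1]. It cannot be done in time $k^{o(\log k)}$ unless ETH fails. This is tight up to the constant in the exponent (Theorem 1 and Corollary 1).
- The question whether $n$ objects can be classified by a tree of height $t$, using $m$ arbitrary binary tests, can be encoded by $O(16^t n^2mt)$ rectangles with a common point. Consequently, the rectangle problem is solvable in polynomial time *if and only if* this abstract problem is solvable in time $2^{O(t)}(nm)^{O(1)}$. Either algorithm would imply FPT = W[2] (Theorem 2 and Corollary 2).
- A minimum height tree for any $k$ intervals on a line can be constructed in time $O(k^5)$ (Theorem 3).

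**Motivation.** An interval containing the origin and a rectangle with a corner at the origin are each described by two numbers. A probe of the interval compares one number with a threshold. A probe of the rectangle asks whether both numbers reach their thresholds. Under ETH, this single conjunction separates polynomial from quasi-polynomial time.

An NP-hardness proof is not to be expected here, because the optimal tree has height $O(\log k)$. For the same reason, a tight reduction has little room: it must fit an entire computation into $O(\log k)$ consecutive probes.

**Relation with previous work.** Hyafil and Rivest [7] proved the abstract decision tree problem NP-complete, and Laber and Nogueira [10] proved logarithmic hardness of approximating the height. Ordyniak and Szeider [12] studied its parameterized complexity for classification. These hardness results use unrestricted tests. Bshouty and Makhoul [3] give approximation algorithms whose ratios depend on the extended teaching dimension. Point probes for classes of models were studied in [1].

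The closest exact algorithms are dynamic programs: the one for intervals in [2], and that of Kobourov et al. [9] for minimum size trees with single-coordinate comparisons in fixed dimension. In both, the current knowledge is a box of parameter values. For rectangles with a common corner it is a staircase. To our knowledge, no hardness result was known for rectangles with a common point, and no exact polynomial-time algorithm for arbitrary intervals, for which [2] states a factor 3 approximation.

Our first reduction uses two standard ideas: the grid formulation of Clique behind Marx's Grid Tiling problem [4, 11], and the recursive cutting of a grid known as nested dissection [5].

## 2. Perfect Sets

Call a set of models *perfect* if it has $2^h$ members and a decision tree of height $h$. A probe *bisects* a set if it hits exactly half of it. Thus a set with more than one member is perfect if and only if some probe bisects it into two perfect sets.

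**Lemma 1** *A set of $k$ rectangles with a common point has a tree of height at most $4\lceil\lg k\rceil$, and a minimum height tree can be constructed in time $k^{O(\log k)}$.*

**Proof.** The height bound is Theorem 8 of [2]: locate each side by binary search along a ray from the common point. There are $O(k^2)$ inequivalent probes. Try each of them recursively, to depth $4\lceil\lg k\rceil$. $\square$

In the rest of this section and in Section 3, we identify the rectangle $[0,a]\times[0,b]$ with the *point* $(a,b)$. A probe at $(x,y)$, with $x,y\ge0$, hits the points with $a\ge x$ and $b\ge y$. Other probes hit nothing. Only the order of the coordinates matters, so we may place points anywhere in the plane and later replace coordinates by ranks.

Horizontal and vertical cuts are special cases of probes. Call a point set *plain* if its $x$-coordinates are all distinct or its $y$-coordinates are all distinct. A plain set whose size is a power of two is perfect.

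**Lemma 2** *Let $A\subseteq S$ be point sets whose sizes are powers of two. Suppose that every point of $S\setminus A$ is strictly below and strictly left of every point of $A$. If $S$ is perfect, then so is $A$. The converse holds if the points of $S\setminus A$ have distinct heights.*

**Proof.** If $S\ne A$, a bisecting probe hits at least $|A|$ points. Either it hits exactly $A$, or it hits a point outside $A$ and hence all of $A$. Apply induction to the set that is hit. For the converse, repeatedly cut off the lower half, which is plain, until $A$ remains. $\square$

## 3. Rectangles with a Common Corner

**Theorem 1** *Given a graph $\Gamma$ with $n$ vertices and at least one edge, and an integer $t\ge2$, one can construct in time $2^{O(t)}n^{O(1)}$ a set of $k\le 2^{O(t)}n^2$ rectangles with a common lower left corner that is perfect if and only if $\Gamma$ has a clique of size $t$. The number $k$ is a power of two.*

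We first express Clique as a shallow program that redistributes integers along a tape. We then represent the integers by numbers of points, so that bisecting probes must execute the program.

### 3.1. Tape programs

Fix an integer $M\ge1$. A *tape* is a sequence of integers in $[-M,M]$. A *program* reads tapes of a fixed length, called its *arity*, and has one of three forms. Below, $P_1$ and $P_2$ are programs of the appropriate arities.

- **STOP** has arity 2 and accepts the tapes $(v,-v)$.
- **MIX; $P_1$** specifies a block of one to four consecutive positions and two non-empty sets $F,G$ of integers in $[-M,M]$. It accepts if there are $f\in F$ and $g\in G$, with $f+g$ equal to the sum of the block, such that $P_1$ accepts the tape with the block replaced by $(f,g)$.
- **CALL $P_2$; $P_1$** specifies a block of consecutive positions. It accepts if $P_2$ accepts the block and $P_1$ accepts the tape with the block replaced by $(0,0)$.

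Every accepted tape has sum zero. The *depth* of STOP is 0, and the depth of any other program is one more than the *maximum* depth of its immediate subprograms. The *width* is the largest arity that occurs anywhere in the program.

**Lemma 3** *For $M=4tn^2$, one can construct in time polynomial in $n$ and $t$ a program of arity 2, depth $O(t)$ and width $O(t)$ that accepts $(0,0)$ if and only if $\Gamma$ has a clique of size $t$.*

**Proof.** Represent a *list* $(v_1,\dots,v_p)$ by the tape $(v_1,0,\dots,v_p,0)$. We use the following operations on lists.

- We *split* an entry $v$ into $f\in F$ and $g\in G$, with $f+g=v$, by three MIX instructions: $(v,0)\to(f,g)$, then $f\to(f,0)$, then $g\to(g,0)$.
- We *merge* two adjacent entries, requiring their sum to lie in $F$, by one MIX with $G=\{0\}$.
- We *insert* a pair $z,-z$ after an entry $v$, with $z$ chosen from a prescribed set, by splitting $v$ into $v,0$ and then splitting the 0.

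A CALL replaces a sublist by the single entry 0, and STOP tests whether a one-entry list is $(0)$.

Let the vertices of $\Gamma$ be $1,\dots,n$. Consider a $t\times t$ array of unit cells, and label the sides of the cells with vertices. A labeling is *good* at cell $(i,j)$ if:

1. its two vertical sides have the same label $\alpha$, and its two horizontal sides have the same label $\beta$;
2. $\alpha=\beta$ when $i=j$, and $\alpha\beta$ is an edge of $\Gamma$ when $i\ne j$.

A labeling that is good at every cell exists if and only if $\Gamma$ has a $t$-clique.

Let $R$ be a rectangular subarray. A unit segment on its boundary with label $\alpha$ has *code* $\alpha$, $-\alpha$, $n\alpha$ or $-n\alpha$, according as it lies on the right, left, top or bottom of $R$. For any $R$ and any starting segment, we construct a program that accepts the clockwise list of boundary codes if and only if the boundary labels extend to a good labeling of $R$.

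Suppose that $R$ is a single cell. The first two entries come from a vertical and a horizontal side. Their sum is $\pm\alpha\pm n\beta$ with known signs, and it determines $\alpha$ (by reduction modulo $n$) and then $\beta$. Merge these entries, allowing only the sums that satisfy condition 2. Then merge in the other two entries and stop. The total has the form $(\alpha-\alpha')+n(\beta-\beta')$ with $|\alpha-\alpha'|<n$, so it vanishes exactly when condition 1 holds.

Otherwise, cut $R$ along a grid line that divides its longer dimension as evenly as possible. This divides the boundary into two arcs. At least one arc occupies a contiguous sublist $\Delta$. Let $R_2$ be the part bounded by that arc, and let $R_1$ be the other part. If the cut has $p$ unit segments, use $p$ nested insertions to replace $\Delta$ by
$$\Delta,\ z_1,\dots,z_p,\ -z_p,\dots,-z_1,$$
where $z_i$ ranges over the possible codes of the $i$th cut segment, in clockwise order around $R_2$. Call the program for $R_2$ on $\Delta,z_1,\dots,z_p$, and merge the resulting 0 with $-z_p$. What remains is a clockwise boundary list of $R_1$, with the same labels on the cut. Continue with the program for $R_1$.

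A cut of length $p$ adds $O(p)$ to the depth. After at most two cuts, the longer dimension drops from $\ell$ to at most $\lceil\ell/2\rceil$. The total depth is therefore $O(t)$. Every list has length $O(t)$.

Finally, starting from the list $(0)$, use $4t-1$ splits to choose any boundary list of the whole array that has sum zero, and run the program for the array. The boundary list of a good labeling has sum zero, so no solution is lost. All partial sums that are needed have absolute value at most $M$. $\square$

### 3.2. Layouts

Fix a program of width $w$, and let $L$ be the least power of two with $L\ge(w+2)M$.

A *layout* consists of a finite point set $K$ and closed boxes $B_1,\dots,B_s$ with non-empty interiors, called *ports*, that satisfy two conditions.

**(L1)** Each $B_{i+1}$ is strictly right of and strictly below $B_i$. No point of $K$ lies in the horizontal or vertical strip spanned by a port.

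**(L2)** For $0\le i\le s$, no point of $K$ lies in the quadrant
$$Q_i=\{(x,y): x\ge \operatorname{left}(B_i),\ y\ge\operatorname{bottom}(B_{i+1})\}.$$
The first inequality is omitted for $i=0$, and the second for $i=s$.

To *fill* the layout with a tape $(v_1,\dots,v_s)$, add to $K$ an arbitrary plain set of $L+v_i$ points in each $B_i$. The *size* of the layout is $N=|K|+sL$, so a filling with a tape of sum zero has $N$ points.

A layout *realizes* a program $P$ if $N$ is a power of two and, for every tape of sum zero and every filling with that tape, the filled set is perfect if and only if $P$ accepts the tape.

**Lemma 4** *Every program of width at most $w$ and depth $d$ is realized by a layout of size at most $4L\cdot256^d$.*

**Proof.** We use induction on the program.

For STOP, take two ports. Let $K$ consist of $2L$ points with distinct $x$-coordinates and distinct heights, lying left of $B_1$ and at heights strictly between the two ports. In a filling with $(v,-v)$, the horizontal bisecting cut separates the ports, and both halves are plain.

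Now let $P$ begin with MIX or CALL. For CALL, put $F=G=\{0\}$. Take a layout for $P_1$, with point set $K_1$ and size $N_1\ge2L$. For CALL, let $N_2$ be the size of a layout for $P_2$. For MIX, let $N_2=0$. Put
$$u=4\max(N_1,N_2).$$
We construct a layout of size $64u$, which gives the stated bound.

*Construction.* Let the ports of $P_1$ that receive $f$ and $g$ be
$$B_j=[x_1,x_2]\times[y_3,y_4],\qquad B_{j+1}=[x_3,x_4]\times[y_1,y_2],$$
where $x_2<x_3$ and $y_2<y_3$. By (L1), there is an $\epsilon>0$ such that the strips $x_4\le x\le x_4+2\epsilon$ and $y_4\le y\le y_4+2\epsilon$ avoid $K_1$ and all other ports. Let
$$D=(x_4+\epsilon,\,x_4+2\epsilon)\times(y_4+\epsilon,\,y_4+2\epsilon).$$
Reserve four disjoint closed ranges of heights in $D$, numbered from the top. Keep $K_1$ and all ports except $B_j$ and $B_{j+1}$, and add the following (see Figure 1).

```
                                               [cargo in D]
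                       filler groups 1-4
          [B_j: columns]
                       filler group 5
                                  [B_(j+1): rows]
 padding
```
*Figure 1: Relative positions of the parts added for one instruction.*

1. **Cargo.** For a MIX on $q$ entries, put $q$ new ports in $D$, ordered as in (L1), with the $i$th in the $i$th height range. Let $\kappa=qL$. For CALL, put a scaled copy of the layout for $P_2$, including its ports, in the first height range of $D$. Let $\kappa=N_2$.

2. **Combs.** Let $F=\{f_1<\dots<f_r\}$. In $B_j$ put $r+1$ vertical columns of points, with all heights distinct. From left to right their sizes are
$$L+f_1,\quad f_2-f_1,\quad\dots,\quad f_r-f_{r-1},\quad u-f_r.$$
There are $L+u$ points in all, and the first $i\le r$ columns contain $L+f_i$ of them. In $B_{j+1}$ put horizontal rows, from bottom to top, defined in the same way from $G$ and with all $x$-coordinates distinct.

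3. **Filler.** Add $30u-\kappa$ points with distinct heights and distinct $x$-coordinates in $(x_2,x_3)$. They form five groups, of sizes $5u,\,4u,\,4u,\,4u$ and $13u-\kappa$. For $i\le3$, group $i$ lies strictly between height ranges $i$ and $i+1$. Group 4 has heights in $(y_4,y_4+\epsilon)$, and group 5 has heights in $(y_2,y_3)$.

4. **Padding.** Add $32u-N_1$ points with distinct heights, strictly below and left of all other points and all ports.

Condition (L1) follows from the choice of $\epsilon$ and of the height ranges. To check (L2), note three facts. Each new quadrant lies in a quadrant of the layout for $P_1$, so it avoids $K_1$. For CALL, it also lies in a quadrant of the copy of the layout for $P_2$, so it avoids the points of that copy. Finally, the combs, filler and padding are strictly below and strictly left of the first port in $D$, and no quadrant contains such a point.

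Fill the new layout with a tape of sum zero, and let $\sigma$ be the sum of the instruction's block. The filled cargo and the filler together have $30u+\sigma$ points. The combs have $2u+2L$. The set $K_1$ and the retained ports have $N_1-2L-\sigma$. With the padding, the total is $64u$.

*The bisecting probes.* Suppose that a probe at $(x,y)$ hits exactly $32u$ points. It hits no padding, since it would then hit all $32u+N_1$ other points. So it misses exactly $N_1$ of the other points.

The last column and the top row each have at least $u-M>N_1$ points, so the probe hits a point of each. Hence $x\le x_2$ and $y\le y_2$. It follows that the probe hits all cargo and filler, and that it hits each column and each row entirely or not at all.

If it hit the first column or the bottom row, it would hit an entire comb. The number of points hit would then be at least
$$(30u+\sigma)+(u+L)+(u-M)>32u,$$
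because $\sigma\ge-wM$. Hence $x>x_1$ and $y>y_1$. By (L1) and (L2) for the layout of $P_1$, the probe misses $K_1$ and the retained ports.

The probe therefore leaves $L+f$ points in $B_j$ and $L+g$ points in $B_{j+1}$, for some $f\in F$ and $g\in G$. It hits $32u+\sigma-f-g$ points, so $f+g=\sigma$. Conversely, every pair $(f,g)\in F\times G$ with sum $\sigma$ is obtained from a bisecting probe.

*The missed half.* This half consists of the padding and a filling of the layout for $P_1$. The tape of that filling has $(f,g)$ in place of the block, and has sum zero. By Lemma 2 and induction, the missed half is perfect if and only if $P_1$ accepts this tape.

*The hit half.* Let $X_1,\dots,X_4$ be the parts of the filled cargo in the four height ranges; some may be empty. Let $X_5$ and $X_6$ be the points hit in $B_j$ and $B_{j+1}$, respectively. In order of decreasing height, the hit half consists of $X_1,\dots,X_6$, separated by the five filler groups. Divide this order into eight bands of $4u$ points.

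The filled cargo has fewer than $u$ points, since $4(L+M)<4N_1$ and $N_2<u$. Each of $X_5$ and $X_6$ has fewer than $2u$ points. Thus $X_1$ lies in band 1 and $X_6$ lies in band 8. For $2\le i\le5$, the set $X_i$ is preceded by exactly $(4i-3)u$ filler points. Since $|X_1|+\dots+|X_5|<3u$, it lies in band $i$.

Equal heights occur only within one $X_i$, so horizontal bisecting cuts separate the eight bands. Moreover, a filler point shares no coordinate with another point of the hit half.

For MIX, every $X_i$ is plain. Hence every band is plain, and the hit half is perfect.

For CALL, we have $\sigma=0$, so $X_1$ is a filling of the layout for $P_2$ with $N_2$ points. Bands 2 to 8 are plain. If $X_1$ is perfect, then so is band 1, by Lemma 2, and hence so is the hit half. Conversely, all other points of the hit half are strictly below and left of $X_1$. So if the hit half is perfect, then $X_1$ is perfect, again by Lemma 2. Thus the hit half is perfect if and only if $P_2$ accepts the block.

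In both cases, some probe bisects the filled set into two perfect sets exactly when $P$ accepts. $\square$

**Proof of Theorem 1.** Apply Lemma 4 to the program of Lemma 3, and fill the layout with $(0,0)$. We have $L=O(t^2n^2)$ and $d=O(t)$, so $k\le 2^{O(t)}n^2$. The construction only needs to maintain the two coordinate orders, so it runs within the stated time. $\square$

Recall that Clique is W[1]-complete when parameterized by $t$ [4]. ETH asserts that, for some $\gamma>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\gamma\nu})$. It implies that 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ [8].

**Corollary 1** *Deciding whether $k$ rectangles with a common lower left corner have a decision tree of height $\lg k$ is not possible in polynomial time unless FPT = W[1], and is not possible in time $k^{o(\log k)}$ unless ETH fails.*

**Proof.** By Theorem 1, a polynomial-time algorithm would solve Clique in time $2^{O(t)}n^{O(1)}$.

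For the second claim we use the usual grouping argument [4]. Divide the vertices of a 3-coloring instance into $t=\lceil\sqrt\nu\rceil$ groups of at most $t$ vertices. Let $\Gamma$ have a vertex for each proper coloring of each group, and join compatible colorings of different groups. Then $n\le t3^t$, and the $t$-cliques of $\Gamma$ correspond to the proper 3-colorings. If $\Gamma$ has no edge, we reject. Otherwise Theorem 1 gives $k\le2^{O(\sqrt\nu)}$ rectangles, and time $k^{o(\log k)}$ is $2^{o(\nu)}$. $\square$

**Remarks.**

1. After coordinates are replaced by ranks, the rectangles have integer corners and contain $(\frac12,\frac12)$ in their interiors.
2. The same bounds hold for minimizing the *average* number of probes. A binary tree with $k=2^h$ leaves has average leaf depth $h$ only if it is complete.
3. Suppose that only certain sides of the rectangles may vary around the common point. If two adjacent sides may vary, Corollary 1 applies. Otherwise the problem is one on intervals, and is solvable in polynomial time.

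## 4. Encoding Abstract Decision Trees

An instance of the *abstract classification problem* consists of $n$ objects divided into at least two classes, $m\ge1$ binary tests, and an integer $t\ge1$. The question is whether a tree of tests of height at most $t$ can determine the class of every object. Identification is the case in which all classes are singletons.

Lemma 1 of [2] encodes abstract tests by convex polygons with many sides. We now show that rectangles with three varying sides suffice, at the cost of a factor $2^{O(t)}$.

**Theorem 2** *Given an instance of the abstract classification problem, one can construct in time $2^{O(t)}(nm)^{O(1)}$ a set of $O(16^tn^2mt)$ rectangles with a common point that is perfect if and only if the answer to the instance is yes.*

**Proof.** We use rectangles $[-c,a]\times[0,b]$ with $a,b,c>0$, and call $(a,b)$ the *site* of such a rectangle. We describe a set of rectangles by a *word*, which lists the sites in order of decreasing $c$. The values of $c$ are distinct except within designated runs, called *ties*, on which $c$ is constant. There are four kinds of letters.

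- A *blank*, written 0, has site $(1,1)$.
- A *token* of type $(i,j)$, for $1\le i\le t$ and $1\le j\le m$, has site $(a_{ij},b_{ij})=(tm+3-r,\ r+1)$, where $r=(i-1)m+j$. Removing all tokens of this type will record that test $j$ was chosen in round $i$.
- A *ballast* letter of round $i$ has site $(a_{i1},b_{im})$.
- A *marker* has site $(a,tm+1)$ with $1<a<2$. All markers have different values of $a$.

Ties will contain only markers, so the rectangles are distinct.

Any prefix that does not end inside a tie is the set hit by some probe on the $x$-axis. Conversely, a probe that hits a blank hits exactly such a prefix. So if more than half of a word is blank, the only possible bisection is at its midpoint. Write
$$\langle W_1,\dots,W_r\rangle_\ell=W_1\,0^\ell\,W_2\,0^\ell\cdots W_r\,0^\ell.$$
Repeated bisection at midpoints gives the following fact.

(∗) *Suppose that $r$ and $\ell$ are powers of two, and that each $W_i$ has length $\ell$ and contains a blank. Then $\langle W_1,\dots,W_r\rangle_\ell$ is perfect if and only if every $W_i$ is perfect.*

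*Construction.* List the pairs of objects from different classes as $e_1,\dots,e_q$, with repetitions so that $q\le n^2$ is a power of two. Let $\lambda$ be the least power of two exceeding $tm+2t$. Put
$$\delta_i=q\,2^{t-i},\qquad \ell_i=4q\lambda\,16^{t-i}.$$
We define a word $W_\tau$ for every string $\tau$ of at most $t$ binary answers.

First let $|\tau|=t$. For a pair $e$, call type $(i,j)$ *excluding* if answer $\tau_i$ to test $j$ rules out at least one member of $e$. Let $C_{\tau,e}$ be the following word, which has one token of each type:
$$(\text{excluding tokens})(\text{blanks})(t\text{ markers})\ \big|\ (t\text{ markers})(\text{blanks})(\text{other tokens}).$$
The numbers of blanks are chosen so that there are $\lambda$ letters before the bar and $\lambda+t$ after it. The two markers next to the bar form a tie. Put $W_\tau=\langle C_{\tau,e_1},\dots,C_{\tau,e_q}\rangle_{2\lambda}$.

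Now let $|\tau|=i<t$, and write $\ell=\ell_{i+1}$ and $\delta=\delta_i$. Note that $2\delta<\ell$. Let $Z$ be a tie of $2\delta$ markers followed by $\ell-2\delta$ blanks. The word $W_\tau$ consists of $8\ell-\delta$ ballast letters of round $i+1$, followed by
$$\langle Z,\ 0^\ell,\ W_{\tau0},\ W_{\tau1}\rangle_\ell.$$

If $|\tau|=i$, then $W_\tau$ has $\delta_i$ tokens of each type. For a sequence of tests $J=(j_1,\dots,j_i)$, let $W_\tau(J)$ be obtained by deleting all tokens of types $(1,j_1),\dots,(i,j_i)$. By downward induction, its length is $\ell_i$.

*Claim.* The word $W_\tau(J)$ is perfect if and only if the objects that give answers $\tau$ to the tests $J$ can be classified with $t-i$ further tests.

The case $i=0$ proves the theorem. We prove the claim by downward induction on $i$.

*The case $i=t$.* After deletion, $C_{\tau,e}$ has length $2\lambda$ and a majority of blanks. If $r$ excluding tokens were deleted, the bar follows position $\lambda-r$. If $r=0$, the tie blocks the midpoint, and the word is not perfect.

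If $1\le r\le t$, halve the word repeatedly at midpoints. The only piece that cannot be halved in this way is the one centered on the bar. It extends $\rho$ letters in each direction, where $\rho\le t$ is the largest power of two dividing $r$. So it consists of markers, and it is perfect by binary search on $a$.

By (∗), the word $W_\tau(J)$ is therefore perfect exactly when every pair $e$ has lost a member. This says that at most one class remains.

*The case $i<t$.* A bisecting probe $(x,y)$ hits $8\ell$ letters. The leading ballast and the tie of $Z$ together have $8\ell+\delta$ letters, so the probe cannot hit all of them. In particular, it hits no blank. At most $3\ell+\delta<8\ell$ non-blank letters follow the leading ballast, so it hits some of that ballast. Hence $y\le b_{i+1,m}\le tm+1$.

Suppose that $x<0$. If the probe hits a letter after the leading ballast, it hits all of that ballast and all of the tie, which is too many. Otherwise it hits too few. So $x\ge0$, and the probe hits the whole leading ballast and exactly $\delta$ other letters.

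Any other letter that is not a token of round $i+1$ has $a<a_{i+1,m}$ or $b<b_{i+1,1}$. If the probe hit such a letter, it would also hit all $\delta$ tokens of type $(i+1,m)$ or of type $(i+1,1)$, respectively. This is too many. Thus the additional letters are exactly the tokens of one type $(i+1,j)$. Every $j$ is possible, by probing at $(a_{i+1,j},b_{i+1,j})$.

The hit half has no ties, so it is perfect. The missed half is
$$\langle Z,\ 0^\ell,\ W_{\tau0}(J,j),\ W_{\tau1}(J,j)\rangle_\ell.$$
The word $0^\ell$ is perfect. So is $Z$: halve it until only the tie remains, and then search on $a$. By (∗), the word $W_\tau(J)$ is perfect if and only if there is a test $j$ for which both $W_{\tau0}(J,j)$ and $W_{\tau1}(J,j)$ are perfect. The claim follows. $\square$

**Corollary 2** *The following statements are equivalent, and each implies FPT = W[2].*

*(a) A minimum height tree for rectangles with a common point can be constructed in polynomial time.*

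*(b) The abstract classification problem can be solved in time $2^{O(t)}(nm)^{O(1)}$.*

**Proof.** Theorem 2 shows that (a) implies (b). Conversely, $k$ rectangles define $O(k^2)$ tests, and by Lemma 1 only heights $t=O(\log k)$ matter. So (b) gives the optimal height of any subset in polynomial time. We construct an optimal tree by trying all probes at each node.

For the last assertion we use the standard reduction from Dominating Set, which is W[2]-complete [4]. The vertices of a graph form one class, and the tests are the closed neighborhoods. The second class is a single object that fails every test. A tree of height at most $t$ exists exactly when there is a dominating set of size at most $t$. $\square$

## 5. Intervals on a Line

We now show that the hardness disappears in one dimension, even without a common point. The path on which every probe misses may be long. However, the order of its probes matters only in the last $\lg k+O(1)$ levels, and we can afford to enumerate subsets of those levels.

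**Theorem 3** *A minimum height decision tree for any $k$ distinct intervals on a line can be constructed in time $O(k^5)$.*

**Proof.** It suffices to probe in the set $C$ of endpoints and midpoints between consecutive endpoints. Below, $l$ and $r$ range over $C\cup\{-\infty,\infty\}$.

*After the first hit.* For $l<l'\le r'<r$ with $l',r'\in C$, let $T(l,l',r',r)$ be the optimal height for the intervals that contain $[l',r']$ and lie in $(l,r)$. It is 0 if there is at most one such interval. Otherwise it is one more than the minimum, over $p\in C$, of the quantities
$$\max\{T(l,p,r',r),\,T(p,l',r',r)\}\quad(l<p<l'),$$
$$\max\{T(l,l',p,r),\,T(l,l',r',p)\}\quad(r'<p<r).$$
This is the recurrence of Theorem 9 of [2]. Evaluating it for all quadruples takes time $O(k^5)$. Write $T(l,p,r)$ for $T(l,p,p,r)$.

All these values are at most $H=\lceil\lg k\rceil+2$. To see this, we use the theorem of Gilbert and Moore [6]: given positive probabilities $\pi_i$ on ordered leaves, there is an order-preserving binary tree in which leaf $i$ has depth at most $\lceil\lg(1/\pi_i)\rceil+1$. Given at most $k$ intervals with a common point, group them by left endpoint, and weight the groups by size. We reach a group of $g$ intervals in at most $\lceil\lg(k/g)\rceil+1$ probes. Another $\lceil\lg g\rceil$ probes find the right endpoint, for a total of at most $H$.

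*Schedules.* Let $X$ be a set of non-negative integers, and let $e\in\{0,1\}$. An *$(l,r,X,e)$-schedule* is a set of points of $C\cap(l,r)$, with distinct *budgets* from $X$, that satisfies two conditions.

1. At most $e$ of the intervals lying in $(l,r)$ contain none of the points.
2. Each point $p$ has budget at least $T(l_p,p,r_p)$. Here $l_p$ and $r_p$ are the nearest points of larger budget to the left and right of $p$, or $l$ and $r$ when these do not exist.

A tree of height at most $h$ exists if and only if there is a $(-\infty,\infty,\{0,\dots,h-1\},1)$-schedule. Indeed, given a tree with no redundant probes, take the probes on its all-miss path and give the $i$th one budget $h-i$. The intervals first hit at $p$ are exactly those that contain $p$ and lie in $(l_p,r_p)$, so both conditions hold. Conversely, given a schedule, probe in order of decreasing budget, and continue optimally after the first hit. A point of budget $b$ is among the first $h-b$ probes, so the height is at most $h$.

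*Small budgets.* For $X\subseteq\{0,\dots,H-1\}$, let $A(l,r,X,e)$ state that an $(l,r,X,e)$-schedule exists. It is true if at most $e$ intervals lie in $(l,r)$. Otherwise any schedule is non-empty, and we may raise its largest budget to $b=\max X$. The point with this budget divides the schedule into two independent parts. So in this case $A(l,r,X,e)$ holds if and only if $X\neq\emptyset$ and
$$T(l,p,r)\le b,\qquad A(l,p,X_1,e_1),\qquad A(p,r,X_2,e_2)$$
all hold for some $p\in C\cap(l,r)$, some partition $X\setminus\{b\}=X_1\sqcup X_2$, and some $e_1+e_2=e$. There are $O(3^H)=O(k^{\lg3})$ choices of $(X,X_1)$. The table therefore takes time $O(k^{3+\lg3})$, which is $O(k^5)$.

*Large budgets.* A point of budget at least $H$ always satisfies condition 2. Call such points *free*. They precede all other probes, and they divide the line into gaps that must use disjoint sets of small budgets.

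Let $E(r,X,e)$ be the least number of free points needed in $(-\infty,r)$ when the gaps share the small budgets $X$ and miss at most $e$ intervals in total. It is 0 if $A(-\infty,r,X,e)$ holds. Otherwise, by considering the rightmost free point $l$, we obtain
$$E(r,X,e)=1+\min E(l,X_1,e_1).$$
The minimum is over $l\in C$ with $l<r$, partitions $X=X_1\sqcup X_2$, and $e_1+e_2=e$, such that $A(l,r,X_2,e_2)$ holds. This table takes time $O(k^{2+\lg3})$.

The optimal height is the least $h\le k-1$ for which
$$E\big(\infty,\{0,\dots,\min(h,H)-1\},1\big)\le\max(0,h-H).$$
The tree is recovered from the choices recorded in the three tables. $\square$

## 6. Conclusions

The $O(k^5)$ bound of [2] for intervals with a common point extends to all sets of intervals. Under ETH, no polynomial bound extends to rectangles, even with a common corner, and exhaustive search is optimal up to the constant in the exponent. The hardness comes entirely from shared boundaries: after a generic perturbation, every instance of Theorem 1 is perfect, by Theorem 1 of [2].

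Some questions remain open:

- What is the complexity for translates of one square that have a common point? Probes then correspond to quadrants of all four orientations, and Lemma 2 no longer applies.
- Our reductions distinguish height $\lg k$ from height at least $\lg k+1$. Can a tree within one probe of optimal be constructed in polynomial time for rectangles with a common point?
- Does Theorem 2 hold for rectangles with a common corner?
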